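# When do large cell counts make the Diaconis–Ylvisaker posterior Gaussian?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a saturated log-linear model, the Diaconis–Ylvisaker posterior is close to its optimal Gaussian approximation whenever every cell has a large count, however unequal the counts are. We determine which log-linear models share this property, and what replaces it in the others. To every model we attach an explicit exponent $\rho$. With prior weight $a$ in each cell, the largest Kullback–Leibler error over tables of at most $N$ observations is of exact order $\min(1,N^\rho/a^{1+\rho})$. A hierarchical model has $\rho=0$ if it is decomposable and $\rho\ge1$ otherwise. When $\rho>0$, there are sequences of tables along which posterior standard deviations grow like $\log N$ and the rescaled posterior converges to a uniform distribution, even under an arbitrarily strong prior. Deleting the highest interaction from the saturated model for a $2^8$ table raises the worst-case error from at most $128/a$ to more than $52$, for every $a$.

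**Keywords:** conjugate prior; contingency table; decomposable model; Gaussian approximation; Kullback–Leibler divergence; structural zeros.

## 1 Introduction

Sparse contingency tables are commonly analysed by adding a fictitious count to each cell before fitting a log-linear model. The Bayesian form of this practice is the conjugate prior of Diaconis & Ylvisaker (1979). It reduces to the hyper Dirichlet law for decomposable models (Dawid & Lauritzen, 1993), and was developed for general hierarchical models by Massam et al. (2009). Credible regions are rarely available in closed form, so the posterior is often replaced by a Gaussian distribution.

For the saturated model this replacement has a strong justification. The optimal Gaussian approximation is explicit (Aitchison & Shen, 1980), and Johndrow & Bhattacharya (2018) bounded its Kullback–Leibler error by
$$
\frac12\sum_j\frac1{\beta_j}+\frac1{6B},\tag{1}
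$$
where $\beta_j>1/2$ is the prior plus observed count in cell $j$ and $B=\sum_j\beta_j$. No true parameter or fitted value appears in (1). Further observations can only decrease the bound, wherever they fall, so a strong enough prior certifies the approximation before any data are seen. It is natural to ask whether such a guarantee survives when interactions are removed from the model.

Existing results do not appear to answer this question. The Bernstein–von Mises theorem of Boucheron & Gassiat (2009) concerns the unrestricted multinomial. The bounds of Katsevich (2023) and Kasprzak et al. (2025) cover general models with sharp dependence on dimension, but contain a standardized third derivative that must be controlled separately for each model and dataset. Letac & Massam (2012) relate the posterior normalizing constant to the marginal polytope as the prior weight tends to zero. Closest in spirit is the theorem of Glonek et al. (1988) that positive sufficient margins guarantee existence of the maximum likelihood estimate exactly for decomposable models. In our setting all counts are positive, so existence is never in doubt.

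In this article, we find the worst-case error of the optimal Gaussian approximation in every log-linear model, up to constants depending on the model. Among hierarchical models, a bound like (1) holds exactly for the decomposable ones. For every other hierarchical model, a guarantee requires the smallest count to be much larger than the square root of the sample size, and sometimes almost proportional to it. We also describe the shape of the posterior in cases where the approximation fails, and settle the question for two-way tables with structural zeros.

## 2 Background

We begin with notation for models and priors, and then define the exponent that governs the results. Proofs are collected in the Appendix.

### 2.1 Log-linear models

Let $\mathcal I$ be a set of $n$ cells. A *log-linear model* is a subspace $\mathcal M\subset\mathbb R^{\mathcal I}$ of dimension $k+1\ge2$ that is spanned by integer vectors and contains the constant vector $\mathbf 1$. If the columns of $(\mathbf 1,X)$ form a basis of $\mathcal M$, the cell probabilities are $\pi_j(\theta)\propto\exp\{(X\theta)_j\}$ for $\theta\in\mathbb R^k$.

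Suppose that $\mathcal I$ cross-classifies several variables, each with at least two levels. A *hierarchical* model is specified by a family $\mathcal D$ of sets of variables that contains the singletons and is closed under taking subsets. It is spanned by the functions that depend only on the variables in one member of $\mathcal D$. It is *decomposable* if the graph formed by the pairs in $\mathcal D$ is chordal and all its cliques belong to $\mathcal D$ (Lauritzen, 1996).

### 2.2 Conjugate priors and Gaussian approximation

For $\beta\in(0,\infty)^{\mathcal I}$, let $\mathcal P_\beta$ be the distribution on $\mathbb R^k$ with density proportional to $\prod_j\pi_j(\theta)^{\beta_j}$. The prior $\mathcal P_\alpha$ and a multinomial table $y$ give the posterior $\mathcal P_{\alpha+y}$. Write $B=\sum_j\beta_j$, $\beta_{\min}=\min_j\beta_j$, and
$$
\Delta(\beta)=\inf_{\mu,\Sigma}D\{\mathcal P_\beta\,\|\,\mathcal N(\mu,\Sigma)\},
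$$
where $D(P\|Q)=\int\log(dP/dQ)\,dP$. The infimum is attained by matching the mean and covariance, and does not depend on the choice of $X$.

The *fitted counts* are the unique positive vector $m=m(\beta)$ with $\log m\in\mathcal M$ and $\beta-m\perp\mathcal M$. The cell probabilities at the mode of $\mathcal P_\beta$ are $m/B$. In the saturated model $m=\beta$, but in other models the two can be very different.

**Example 2.1.** Consider a $2^3$ table with no three-way interaction, and call a cell even or odd according to its number of ones. The model says that $\log\pi$ has the same sum over the even and the odd cells. Take $\alpha=a\mathbf 1$, and put $N/2$ observations in each of the cells $000$ and $011$. The fitted counts are $N/2+x$ in these cells, $x$ in cells $101$ and $110$, and $2a-x$ in the odd cells. The constraint $(N/2+x)x=(2a-x)^2$ gives $x=8a^2/B$.

The Laplace approximation therefore gives $\log(\pi_{110}/\pi_{101})$ the variance $2/x=B/(4a^2)$, which increases with the sample size. Under the saturated model the corresponding variance is $2/a$.

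### 2.3 The exponent of a model

For $T\subset\mathcal I$, let $V_T$ be the space of vectors in $\mathcal M$ that vanish on $T$. Call $T$ *identifying* if $V_T=\{0\}$. Call it an *existence set* if $V_T$ contains no nonzero nonnegative vector. The maximum likelihood estimate exists exactly when the nonempty cells form an existence set (Haberman, 1974; Fienberg & Rinaldo, 2012).

Given $\eta\in\mathcal M$, lower a threshold $t$ and watch the set $\{j:\eta_j\ge t\}$ grow. It becomes nonempty, then an existence set, and then identifying, at the respective levels
$$
t_0(\eta)=\max_j\eta_j,\qquad
t_1(\eta)=\min_{0\ne w\in\mathcal M,\ w\ge0}\ \max_{j:\,w_j\neq0}\eta_j,\qquad
t_2(\eta)=\min_{0\ne v\in\mathcal M}\ \max_{j:\,v_j\ne0}\eta_j .
$$
These functions are 1-Lipschitz in the maximum norm, and $t_0\ge t_1\ge t_2$. Taking $w=t_0\mathbf 1-\eta$ shows that $t_0>t_1$ for nonconstant $\eta$. Define
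$$
\rho=\rho(\mathcal M)=\max_{\eta\in\mathcal M\text{ nonconstant}}\frac{t_1(\eta)-t_2(\eta)}{t_0(\eta)-t_1(\eta)}.\tag{2}
$$
The ratio is continuous and is unchanged by shifts and positive scalings, so the maximum is finite and attained.

**Proposition 2.2.**

(i) *Suppose the cells form two groups of size $l\ge3$, and $\mathcal M$ consists of the vectors with equal sums over the two groups. Then $\rho=l/2-1$. In particular, the model of no $p$-way interaction for a $2^p$ table, $p\ge3$, has $\rho=2^{p-2}-1$.*

(ii) *The model of no three-way interaction for a $2\times J\times K$ table has $\rho=1$ for all $J,K\ge2$.*

## 3 Main results

Our first theorem shows that $\rho$ determines the worst-case error.

**Theorem 3.1.** *There are positive constants $c$, $C$ and $L_0$, depending only on $\mathcal M$, with the following properties. For every $\beta$,*
$$
\Delta(\beta)\le C\min\Big\{1,\frac{B^\rho}{\beta_{\min}^{1+\rho}}\Big\}.\tag{3}
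$$
*For every $a>0$ and $N\ge L_0(1+a)$,*
$$
c\min\Big\{1,\frac{N^\rho}{a^{1+\rho}}\Big\}\ \le\ \max_y\Delta(a\mathbf 1+y)\ \le\ C\min\Big\{1,\frac{N^\rho}{a^{1+\rho}}\Big\},\tag{4}
$$
*where the maximum is over nonnegative integer tables with total at most $N$.*

In this range, the error tends to zero uniformly over the data if and only if $a/N^{\rho/(1+\rho)}\to\infty$. Only the sum of the prior and observed counts matters, so $a$ may equally be read as a floor on the observed counts. By Proposition 2.2, the threshold is $N^{1/2}$ for a common odds ratio in $K\ge2$ two-by-two tables. It is $N^{63/64}$ for a $2^8$ table with no eight-way interaction.

The main idea is to apply (2) to $\eta=\log m$. The likelihood equations force the large fitted counts to occupy an existence set, whereas a Gaussian approximation calls for large fitted counts on an identifying set. The exponent measures how far apart these two requirements can be. For the lower bound, we turn a maximizer of (2) into an integer table whose posterior is skewed in its least informative direction.

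For hierarchical models, $\rho$ takes no value strictly between zero and one.

**Theorem 3.2.** *Let $\mathcal M$ be hierarchical.*

(i) *If $\mathcal M$ is decomposable, then $\rho=0$ and, for every $\beta$,*
$$
\Delta(\beta)<\frac12\sum_{E\text{ a maximal clique}}\ \sum_{i_E}\frac1{\beta(i_E)},\tag{5}
$$
*where the $\beta(i_E)$ are the entries of the $E$-margin of $\beta$.*

(ii) *If $\mathcal M$ is not decomposable, then $\rho\ge1$.*

With a single clique, (5) implies (1). Part (ii) is sharp by Proposition 2.2. It applies, for instance, to the graphical model given by the Rochdale median probability graph reported by Johndrow & Bhattacharya (2018), which contains the chordless cycle a–b–e–c.

We next hold the prior fixed and describe how the approximation fails.

**Theorem 3.3.** *If $\rho=0$, then for every $\alpha$ the covariance of $\mathcal P_{\alpha+y}$ is bounded over all tables $y$.*

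*If $\rho>0$, then for every positive integer vector $\alpha$ there is a sequence of tables $y$, with totals $N\to\infty$, along which the posterior of $\theta/\log N$ converges to the uniform distribution on a nondegenerate line segment. Along this sequence,*
$$
\liminf\Delta(\alpha+y)\ge\tfrac12\log(\pi e/6)\approx0.176 .
$$

The last constant depends on neither the model nor the strength of the prior. The three theorems together answer the question posed in §1.

**Corollary 3.4.** *The following are equivalent:*

(a) $\rho=0$;

(b) *$\Delta(\beta)\le C\sum_j1/\beta_j$ for some $C$ and all $\beta$;*

(c) *$\Delta(\beta)\to0$ whenever $\beta_{\min}\to\infty$;*

(d) *under every prior $\mathcal P_\alpha$, the posterior covariance is bounded over all tables.*

*A hierarchical model has these properties if and only if it is decomposable.*

## 4 Examples

### 4.1 Deleting one interaction

The tables that cause failure can be very simple. Suppose that $p$ rare events are monitored in $N$ trials, and none of them ever occurs.

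**Proposition 4.1.** *Consider the model of no $p$-way interaction for a $2^p$ table, $p\ge3$, with $\alpha=a\mathbf 1$ for any $a>0$. Place all $N$ observations in the cell $0\cdots0$, and put $q=2^{p-1}-2$. As $N\to\infty$, the posterior of the vector*
$$
\big\{-\log(N\pi_j)/\log N:\ j\text{ even},\ j\ne0\cdots0\big\}
$$
*converges to the uniform distribution on the $q$-dimensional probability simplex, and*
$$
\liminf\Delta\ge\frac q2\log\frac{2\pi e}{q+2}-\frac{q+1}2\log(q+1)+\log q!\,.\tag{6}
$$

The right side of (6) is asymptotic to $(q/2)\log(2\pi/e)$, so the error is at least proportional to the number of parameters. For $p=8$ it is about $52.2$. Under the saturated model, which has one more parameter, (5) bounds the error by $128/a$ for every dataset.

### 4.2 Structural zeros

Identify the admissible cells of a two-way table with the edges of a bipartite graph on its rows and columns. The *quasi-independence* model consists of the vectors $(r_i+s_j)$ indexed by these edges.

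**Proposition 4.2.** *Any log-linear model whose maximum likelihood estimate is a rational function of the counts has $\rho=0$. A quasi-independence model has $\rho=0$ if and only if every cycle of length at least six in its graph has at least two chords.*

Thus no bound like (1) holds for quasi-independence in a square table of order at least three with its diagonal removed. For order three, Proposition 2.2(i) gives $\rho=1/2$.

## 5 Discussion

Conjugate and Gaussian priors are both used to regularize sparse tables. Under a Gaussian prior, the posterior covariance never exceeds the prior covariance, by the inequality of Brascamp & Lieb (1976). Corollary 3.4 shows that conjugate priors give comparable protection in a hierarchical model only when it is decomposable. Otherwise, observations in some cells can erase the information that the prior supplied about others.

These are worst-case statements, and many individual posteriors in nondecomposable models are nearly Gaussian. Lemma C.1 provides a check for a given table: it is enough that every $\log(\pi_i/\pi_j)$ has small variance under the Laplace approximation. We have not determined how the constants in Theorem 3.1 grow with the model. The exact values of $\rho$ for cycles of length at least four and for general three-way tables also remain open.

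## Appendix A. Log-linear model details

Throughout the Appendix, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\mathcal M$ unless stated otherwise.

Let $\mathcal Q_\beta$ be the distribution on $\mathcal M$ with density
$$
Z(\beta)^{-1}\exp\Big\{\langle\beta,\zeta\rangle-\sum_je^{\zeta_j}\Big\}.
$$
Write $\zeta=\theta_0\mathbf 1+X\theta$. Changing variables from $\theta_0$ to $\sum_je^{\zeta_j}$ shows that this sum is Gamma$(B,1)$ and that $\theta\sim\mathcal P_\beta$. The vector $u=\zeta-\log m$ has density proportional to $\exp\{-\sum_jm_j\ell(u_j)\}$, where $\ell(x)=e^x-1-x\ge|x|-1$.

**Lemma A.1.**

(i) *If $T$ is an existence set, there is an integer vector $\kappa\perp\mathcal M$ with $\kappa_j\ge1$ for $j\notin T$.*

(ii) *For $u\in\mathcal M$, $\ \sum_jm_ju_j^2\ge c\,e^{t_2(\log m)}\|u\|_\infty^2$.*

(iii) $e^{t_2(\log m)}\ge\beta_{\min}^{1+\rho}/B^\rho$.

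(iv) *The derivative of $\log m(\beta)$ in a direction $\delta$ is the unique $u\in\mathcal M$ with $\sum_jm_ju_jz_j=\langle\delta,z\rangle$ for all $z\in\mathcal M$. It satisfies $\|u\|_\infty\le Ce^{-t_2(\log m)}\|\delta\|_\infty$.*

*Proof.* (i) By Stiemke's theorem of the alternative, some strictly positive vector on $\mathcal I\setminus T$ is orthogonal to $V_T$. Its inner product with $v\in\mathcal M$ depends only on $v|_T$, so it extends to a vector orthogonal to $\mathcal M$. Rational vectors are dense in $\mathcal M^\perp$, so we may perturb and rescale.

(ii) The set $S=\{j:\log m_j\ge t_2(\log m)\}$ is identifying, so $(\sum_{j\in S}u_j^2)^{1/2}$ is a norm on $\mathcal M$. There are finitely many such sets.

(iii) For nonzero $w\ge0$ in $\mathcal M$ we have $\langle m,w\rangle=\langle\beta,w\rangle\ge\beta_{\min}\sum_jw_j$. Hence $m_j\ge\beta_{\min}$ somewhere on the support of $w$, and $t_1(\log m)\ge\log\beta_{\min}$. Also $t_0(\log m)\le\log B$. By (2), $t_2\ge(1+\rho)t_1-\rho t_0$.

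(iv) Apply the implicit function theorem to $\langle m,z\rangle=\langle\beta,z\rangle$. Then take $z=u$ and use (ii). ∎

**Lemma A.2.** *Let $\mathcal M$ be hierarchical and let $U$ be a nonempty set of variables. Let $\mathcal M_U$ be the model on $\{0,1\}^U$ specified by the members of $\mathcal D$ contained in $U$. Then $\rho(\mathcal M)\ge\rho(\mathcal M_U)$.*

*Proof.* Let $f:\mathcal I\to\{0,1\}^U$ record whether each variable in $U$ differs from a baseline level. Composition with $f$ maps $\mathcal M_U$ into $\mathcal M$. Hence $t_0(\eta\circ f)=t_0(\eta)$ and $t_2(\eta\circ f)\le t_2(\eta)$ for $\eta\in\mathcal M_U$.

The fibres of $f$ are product sets, so averaging over them maps $\mathcal M$ into $\mathcal M_U$. The average of a nonnegative $w$ has support $f(\operatorname{supp}w)$. Hence $t_1(\eta\circ f)\ge t_1(\eta)$, and the ratio in (2) does not decrease. ∎

## Appendix B. Proof of Proposition 2.2

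For both upper bounds, normalize $\eta$ so that $t_0=1$ and $t_1=0$.

(i) The minimal supports of nonzero vectors in $\mathcal M$ are all pairs of cells. For nonnegative vectors they are the pairs with one cell in each group. Thus $t_2$ is the second smallest entry of $\eta$, and $t_1$ is the larger of the two group minima.

It follows that $\eta\ge0$ on one group, so its sum over the other group is nonnegative. If $t_2<0$, that other group has two entries at most $t_2$, whence $2t_2+l-2\ge0$. Equality holds for the vector equal to $0$ on one group and $(1,\dots,1,1-l/2,1-l/2)$ on the other.

(ii) Part (i) and Lemma A.2 give $\rho\ge1$. The model consists of the vectors with $\eta(1,i,j)-\eta(0,i,j)=r_i-s_j$ for some row values $r_i$ and column values $s_j$. The indicator of the two cells $(\cdot,i,j)$ belongs to $\mathcal M$, so one of these cells has $\eta\ge0$. Join row $i$ to column $j$ if $|r_i-s_j|\le1$. Both cells of a joined pair have $\eta\ge-1$.

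We claim that this bipartite graph is connected. This is clear if all the row and column values are equal. Otherwise, let $z<z'$ be consecutive distinct values, and put
$$
w(1,i,j)=1(r_i\le z<s_j),\qquad w(0,i,j)=1(s_j\le z<r_i).
$$
The difference of these two expressions is $1(r_i\le z)-1(s_j\le z)$, so $w$ is a nonzero nonnegative member of $\mathcal M$. It is supported on the cell with smaller $\eta$ in each pair $(i,j)$ whose values straddle $[z,z']$.

Since $t_1=0$, some such pair has both entries in $[0,1]$, and so is joined. Every row with value $z$ or $z'$ is then joined to $j$, and every such column to $i$. This holds for all consecutive values, which proves the claim.

Now let $v\in\mathcal M$ vanish on $\{\eta\ge-1\}$. The difference $v(1,i,j)-v(0,i,j)$ vanishes on joined pairs, and hence on all pairs by connectedness. As $v$ vanishes on at least one cell of each pair, $v=0$. Thus $t_2\ge-1$. ∎

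## Appendix C. Proof of main results

### C.1 Preliminaries

For $v\in\mathcal M$, put $\bar v=\sum_jm_jv_j/B$ and $\|v\|_m^2=\sum_jm_j(v_j-\bar v)^2$. Define
$$
\lambda=\sup_{\|v\|_m=1}\max_{i,j}(v_i-v_j)^2,\qquad
\tau=\sup_{\|v\|_m=1}\Big|\sum_jm_j(v_j-\bar v)^3\Big| .
$$
Then $\lambda$ is the largest Laplace variance of a log ratio of cell probabilities, and $\tau\le\lambda^{1/2}$. The next lemma is the classical Laplace expansion, made uniform in $\beta$ by a differential inequality of the kind used by Bach (2010).

**Lemma C.1.** *With constants depending only on $k$, we have $\Delta(\beta)\le C\min(1,\lambda)$ and $\Delta(\beta)^{1/2}\ge c\tau-C\lambda$.*

*Proof.* A log-concave density on $\mathbb R^k$ with identity covariance is bounded by a constant depending only on $k$ (Lovász & Vempala, 2007, Theorem 5.14). Its entropy is therefore bounded below, which gives $\Delta\le C$. Since $\tau\le\lambda^{1/2}$, it suffices to treat the case in which $\varepsilon=\lambda^{1/2}$ is below a small constant, at most $1/6$.

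Choose affine coordinates $z$ in which the density $f$ of $\mathcal P_\beta$ is proportional to $e^{-U}$, with $U(0)=0$, $\nabla U(0)=0$ and $\nabla^2U(0)=I$. Let $\hat\theta$ be the mode and $v=X(\theta-\hat\theta)$. Then $\|v\|_m=|z|$, and
$$
h(t):=U(tz)=B\log\sum_j(m_j/B)e^{t(v_j-\bar v)} .
$$
The derivatives of $h/B$ are cumulants of a variable whose range has length at most $\omega=\varepsilon|z|$. Hence $|h'''|\le\omega h''$ and $|h''''|\le\omega^2h''$. The first inequality gives $e^{-\omega t}|z|^2\le h''(t)\le e^{\omega t}|z|^2$ for $t\ge0$.

Put $G(z)=U(z)-|z|^2/2$ and $G_3(z)=\sum_jm_j(v_j-\bar v)^3/6$. By Taylor's theorem,
$$
|G|\le\varepsilon|z|^3e^{\varepsilon|z|}/6,\qquad |G-G_3|\le\varepsilon^2|z|^4e^{\varepsilon|z|}/24 .
$$
For $|z|\le6$ we have $U(z)\ge|z|^2\int_0^1(1-t)e^{-t}dt\ge|z|^2/3$. Convexity then gives $U(z)\ge2|z|-3$ everywhere. Using $|e^{-G}-1+G|\le G^2\max(1,e^{-G})/2$, we obtain
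$$
\big|e^{-U}-e^{-|z|^2/2}(1-G_3)\big|\le C\varepsilon^2e^{-|z|}.
$$
Since $G_3$ is odd, $\int e^{-U}=(2\pi)^{k/2}\{1+O(\varepsilon^2)\}$. With $\phi$ the standard Gaussian density, it follows that
$$
f=\phi(1-G_3)+O(\varepsilon^2e^{-|z|}).\tag{7}
$$
Therefore $D(f\|\phi)=-\int fG+O(\varepsilon^2)=O(\varepsilon^2)$, again because $\int\phi G_3=0$. This is the upper bound.

By (7), $f$ has mean $O(\varepsilon)$ and covariance $I+O(\varepsilon)$. Expanding the optimal Gaussian density $\phi^*$ in its parameters gives $\|\phi^*-\phi(1+P)\|_1\le C\varepsilon^2$ for a polynomial $P$ of degree at most two. All norms on polynomials of degree at most three are equivalent, and $\max_{|z|=1}|G_3|=\tau/6$. Hence
$$
\|f-\phi^*\|_1\ge\int\phi\,|G_3+P|-C\varepsilon^2\ge c\tau-C\lambda .
$$
Pinsker's inequality completes the proof. ∎

**Lemma C.2.** *Suppose $u\in\mathbb R^d$ has density proportional to $e^{-U}$, with $U$ convex and $U(0)=0$. Then $E\,e^{U(u)/2}\le2^d$.*

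*Proof.* Convexity gives $U(2u)\ge2U(u)$, so $\int e^{-U(u)/2}du=2^d\int e^{-U(2u)/2}du\le2^d\int e^{-U(u)}du$. ∎

**Lemma C.3.** *Let $\eta\in\mathcal M$, and suppose that $T=\{\eta\ge0\}$ is an existence set that is not identifying. Fix $\gamma>0$ and $\kappa\perp\mathcal M$ such that*
$$
\beta_j=\kappa_j+\gamma L^{\eta_j}1(j\in T)
$$
*is positive for all $j$ when $L$ is large. Then $\Omega=\{z\in V_T:\eta_j+z_j\le0\text{ for }j\notin T\}$ is a bounded polytope with nonempty interior in $V_T$. As $L\to\infty$, the law of $\zeta/\log L$ under $\mathcal Q_\beta$ converges to the uniform distribution on $\eta+\Omega$. Moreover, $\liminf\Delta(\beta)$ is at least the divergence of the uniform distribution on $\Omega$ from its moment-matched Gaussian.*

*Proof.* Constants here may depend on $\eta$ and $\gamma$. Every nonzero $z\in V_T$ has a positive entry, so $\max_jz_j\ge\delta|z|$ for some $\delta>0$, by compactness. Hence $\Omega$ is bounded. It contains a neighbourhood of $0$ because $\eta<0$ off $T$.

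Choose a complement $W$ of $V_T$ in $\mathcal M$ that contains $\mathbf 1$, and write
$$
\zeta=(\log\gamma)\mathbf 1+(\eta+z)\log L+u,\qquad z\in V_T,\ u\in W .
$$
Because $\mathbf 1\in W$, the vector $z$ is an affine function of $\theta$. Since $\kappa\perp\mathcal M$, the density of $(u,z)$ is proportional to $e^{-U_L(u)}F_L(u,z)$, where
$$
U_L(u)=\gamma\sum_{j\in T}L^{\eta_j}\ell(u_j),\qquad
F_L(u,z)=\exp\Big\{-\gamma\sum_{j\notin T}e^{u_j}L^{\eta_j+z_j}\Big\}.
$$

Let $\nu_L$ be the probability measure on $W$ with density proportional to $e^{-U_L}$, and take $L\ge e$. Restriction to $T$ is injective on $W$, so $U_L(u)\ge c|u|-C$. Lemma C.2 then gives $\nu_L(|u|>x)\le Ce^{-cx}$, uniformly in $L$.

The marginal density of $z$ is proportional to $f_L(z)=\int F_L(u,z)\,d\nu_L(u)$. For $z\notin\partial\Omega$, we have $F_L(u,z)\to1(z\in\Omega)$ uniformly over bounded sets of $u$. Hence $f_L(z)\to1(z\in\Omega)$. Also $f_L\le1$, and for $\delta|z|\ge\|\eta\|_\infty$,
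$$
f_L(z)\le\nu_L(|u|>\delta|z|/2)+\exp\{-\gamma e^{\delta|z|/2-\|\eta\|_\infty}\}\le Ce^{-c|z|}.
$$
By dominated convergence, the law of $z$ converges to the uniform distribution on $\Omega$, in total variation and with all moments.

For fixed $r$ and large $L$, the probability that $|u|>x$ and $|z|\le r$ is at most $C_r\,\nu_L(|u|>x)$. Thus $u$ is tight, which proves the convergence of $\zeta/\log L$.

Finally, the data processing inequality bounds $\Delta(\beta)$ below by the divergence of the law of $z$ from its moment-matched Gaussian. The last assertion follows from joint lower semicontinuity of $D$. ∎

### C.2 Proof of Theorem 3.1

Apply Lemma A.1(ii) to $u=v-\bar v\mathbf 1$. Together with part (iii), this gives
$$
\lambda\le Ce^{-t_2(\log m)}\le CB^\rho/\beta_{\min}^{1+\rho}.\tag{8}
$$
Lemma C.1 now gives (3). The upper bound in (4) follows because $B\le N+na\le CN$.

For the lower bound, fix a maximizer $\eta$ of (2) with $t_0=1$, $t_1=0$ and $t_2=-\rho$. Fix $v\in\mathcal M$ with $\|v\|_\infty=1$ and $\max_{v_j\ne0}\eta_j=-\rho$. Let $\kappa$ be given by Lemma A.1(i) for $T=\{\eta\ge0\}$, and put $K=e(1+\|\kappa\|_\infty)$.

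*Step 1: skewed fitted counts.* For $A\ge Ka$, $L\ge1$ and $|s|\le1$, set
$$
m_j=AL^{\eta_j}e^{sv_j},\qquad \beta=m+a\kappa,\qquad b=AL^{-\rho}.\tag{9}
$$
Off $T$ we have $\beta_j\ge a$, and on $T$ we have $\beta_j\ge A/e-a\|\kappa\|_\infty\ge a$. The fitted counts of $\beta$ are $m$, and
$$
|t_2(\log m)-\log b|\le1,\qquad \sum_jm_j|v_j|\le Cb,\qquad cLb\le B\le enAL .
$$
The derivative of $\sum_jm_jv_j^3$ with respect to $s$ is $\sum_jm_jv_j^4\ge cb$. We can therefore fix $s\in\{-1,1\}$ so that $|\sum_jm_jv_j^3|\ge cb$.

*Step 2: rounding.* Let $y_j=\lfloor\beta_j-a\rfloor$, $\beta'=a\mathbf 1+y$ and $m'=m(\beta')$. Move along the segment from $\beta$ to $\beta'$ in unit time. By Lemma A.1(iv), the log fitted counts move at speed at most $C/b$ as long as they remain within distance $1$ of $\log m$. If $b$ exceeds a large constant, they cannot leave that neighbourhood, and so $\|\log m'-\log m\|_\infty\le C/b$.

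*Step 3: the error at $\beta'$.* Compute $B$, $\bar v$, $\lambda$ and $\tau$ from $m'$. Steps 1 and 2 give $B|\bar v|\le Cb$, $|\bar v|\le C/L$ and $\|v\|_{m'}^2\le Cb$. They also give
$$
\Big|\sum_jm'_j(v_j-\bar v)^3\Big|=\Big|\sum_jm'_jv_j^3-3\bar v\sum_jm'_jv_j^2+2B\bar v^3\Big|\ge cb-C-Cb/L .
$$
So $\tau\ge cb^{-1/2}$ when $b$ and $L$ are large, while $\lambda\le C/b$ by (8). By Lemma C.1, there are constants $b_1,L_1\ge1$ such that
$$
\Delta(a\mathbf 1+y)\ge c/b\qquad\text{whenever } b\ge b_1\text{ and }L\ge L_1 .
$$

*Step 4: choice of $A$ and $L$.* Take $A=\max(Ka,b_1L_1^\rho)\le C(1+a)$ and $L_2=N/(enA)$. If $L_0\geq 1$ is large enough, then $L_2\ge L_1$. Every $L\le L_2$ gives $\sum_jy_j\le N$.

If $AL_2^{-\rho}\ge b_1$, take $L=L_2$ to obtain $\Delta\ge cN^\rho/(1+a)^{1+\rho}$. Otherwise, some $L\in[L_1,L_2]$ gives $b=b_1$, and then $\Delta\ge c$. Either bound implies the lower bound in (4). ∎

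### C.3 Proof of Theorem 3.2

(i) Take a junction tree of the maximal cliques. Let $H$ run over the cells of the clique margins, with sign $s_H=1$, and over the cells of the separator margins, with sign $s_H=-1$. Separators are counted with multiplicity, and an empty separator has one cell. Regard $H$ as a subset of $\mathcal I$, and put $\beta_H=\sum_{j\in H}\beta_j=\sum_{j\in H}m_j$.

We use the standard formulas for decomposable models (Dawid & Lauritzen, 1993; Lauritzen, 1996; Massam et al., 2009):
$$
Z(\beta)\propto\prod_H\Gamma(\beta_H)^{s_H},\qquad m_j=\prod_{H\ni j}\beta_H^{s_H},\qquad\sum_Hs_H=k+1,\qquad\sum_Hs_H\beta_H=B .
$$
Differentiating $\log Z$ gives, with $\psi$ the digamma function,
$$
E\zeta_j=\sum_{H\ni j}s_H\psi(\beta_H),\qquad\operatorname{var}\zeta_j=\sum_{H\ni j}s_H\psi'(\beta_H).
$$

Let $J$ be the quadratic form $\sum_jm_ju_j^2$ on $\mathcal M$. The Laplace approximation to $Z$ is
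$$
\tilde Z=(2\pi)^{(k+1)/2}(\det J)^{-1/2}\exp\{\langle\beta,\log m\rangle-B\}.
$$
Let $R(x)=\log\Gamma(x)-(x-\frac12)\log x+x-\frac12\log2\pi$ be the Stirling remainder. The formulas above give
$$
\log(Z/\tilde Z)-\sum_Hs_HR(\beta_H)=\text{const}+\tfrac12\log\det J-\tfrac12\sum_Hs_H\log\beta_H .
$$
The right side is unchanged when $\beta$ is replaced by $t\beta$. The left side tends to zero as $t\to\infty$, by Laplace's method. Both sides therefore vanish.

Let $\mathcal G$ be the Gaussian on $\mathcal M$ with mean $E\zeta$ and precision $J$. Since $E\sum_je^{\zeta_j}=B$,
$$
D(\mathcal Q_\beta\|\mathcal G)=\langle\beta,E\zeta-\log m\rangle-\log(Z/\tilde Z)+\tfrac12\sum_jm_j\operatorname{var}\zeta_j=\sum_Hs_H\,g(\beta_H),
$$
where $g(x)=x\{\psi(x)-\log x\}-R(x)+x\psi'(x)/2$.

The same calculation for a single cell identifies $g(x)$ as the divergence of the logarithm of a Gamma$(x,1)$ variable from $\mathcal N\{\psi(x),1/x\}$. Hence $g\ge0$. The inequalities $\psi(x)<\log x-1/(2x)$, $R(x)>0$ and $\psi'(x)<1/x+1/x^2$ hold for all $x>0$, and give $g(x)<1/(2x)$.

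Dropping the separator terms and passing to the marginal of $\theta$ proves (5). In particular $\Delta(a\mathbf 1+y)\le C/a$ for all $y$. If $\rho$ were positive, this would contradict (4) for large $a$ and $N\to\infty$.

(ii) If some clique is not in $\mathcal D$, take a minimal subset $U$ of it that is not in $\mathcal D$. Then $|U|\ge3$, and $\mathcal M_U$ is the model of no $|U|$-way interaction. Proposition 2.2(i) and Lemma A.2 give $\rho\ge1$.

Otherwise the graph has a chordless cycle of length $p\geq4$. By Lemma A.2, it suffices to treat the binary model on the cycle $1,\dots,p$. Put
$$
\eta(x)=1-x_1-\sum_{i=2}^{p-1}1(x_i\ne x_{i+1}),\qquad v(x)=x_1(x_2-x_p).
$$
Both belong to the model. We have $t_0(\eta)=1$, and $t_2(\eta)\le-1$ because $\eta\le-1$ on the support of $v$. It remains to show that $T=\{\eta\ge0\}$ is an existence set.

Any member of the model can be written as
$$
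w(x)=x_1(c_0+c_1x_2+c_2x_p)+g_1(x_2)+\sum_{i=2}^{p-1}g_i(x_i,x_{i+1}),
$$
with $g_i(0,0)=g_i(1,1)=0$ for $i\ge2$. To obtain this normalization, move $g_i(x_i,x_i)$ into the preceding term, for $i=p-1,\dots,2$ in turn.

Suppose $w$ vanishes on $T$. When $x_1=0$, the constant strings $x_2\cdots x_p$ give $g_1=0$, and the strings with one change give $g_i=0$ for $i\ge2$. When $x_1=1$, the constant strings give $c_0=0$ and $c_1+c_2=0$. So $w$ is a multiple of $v$, which takes both signs. Hence $t_1(\eta)\ge0$ and $\rho\ge1$. ∎

### C.4 Proof of Theorem 3.3 and Corollary 3.4

Suppose $\rho=0$. By Lemma A.1(iii), $m_j(\alpha+y)\ge\alpha_{\min}$ on an identifying set. Thus $\sum_jm_j\ell(u_j)\ge\alpha_{\min}(c|u|-n)$ for $u\in\mathcal M$. Lemma C.2 then bounds $E|\zeta-\log m|^2$ uniformly in $y$, and hence bounds the covariance of $\theta$.

Suppose $\rho>0$. The set of $\eta$ with $t_1(\eta)>t_2(\eta)$ is open and nonempty. Choose a rational $\eta$ in it that takes different values at any two cells with different rows of $X$. After a rational shift and a scaling, we may assume that $\eta$ is an integer vector, that $t_2<0$, and that no entry lies in $(t_2,0]$.

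Then $T=\{\eta\ge0\}=\{\eta>t_2\}$ is an existence set and is not identifying. Adding the cells at level $t_2$ imposes one linear condition and makes it identifying. Hence $\dim V_T=1$.

By Lemma A.1(i), there is an integer vector $\kappa\perp\mathcal M$ with $\kappa\ge\alpha$ off $T$. Since $\eta>0$ on $T$,
$$
y_j=\kappa_j+L^{\eta_j}1(j\in T)-\alpha_j
$$
defines a nonnegative integer table for all large integers $L$, and $\log N/\log L\to t_0(\eta)>0$. Now apply Lemma C.3 with $\gamma=1$. The segment $\eta+\Omega$ has a nondegenerate image in the $\theta$ coordinates because $\mathbf 1\notin V_T$. The divergence of a uniform distribution on an interval from its moment-matched Gaussian is $\frac12\log(2\pi e/12)$. This proves Theorem 3.3.

In Corollary 3.4, (a) implies (b) by (3), and (b) clearly implies (c). The lower bound in (4) shows that (c) implies (a). Theorem 3.3 gives the equivalence of (a) and (d), and Theorem 3.2 gives the last statement. ∎

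### C.5 Proof of Propositions 4.1 and 4.2

For Proposition 4.1, let $\kappa$ equal $a$ on even cells and $-a$ on odd cells. Let $\eta$ equal $1$ at $0\cdots0$, $0$ on odd cells, and $-1/(q+1)$ on the other $q+1$ even cells. The posterior counts have the form in Lemma C.3, with $\gamma=2a$ and $L=N/(2a)$.

The space $V_T$ consists of the vectors supported on those $q+1$ cells with sum zero. So $T$ is an existence set, and on those cells $-(\eta+\Omega)$ is the probability simplex. The convergence follows, because $\zeta_j-\log(N\pi_j)=\log(\sum_ie^{\zeta_i}/N)\to0$ in probability. In $q$ of its coordinates, the uniform distribution on the simplex has entropy $-\log q!$ and covariance determinant $(q+1)^{-(q+1)}(q+2)^{-q}$. This gives (6). ∎

For Proposition 4.2, suppose first that the estimate is rational. By the Horn uniformization (Huh, 2014; Duarte et al., 2021, Theorem 1 and Lemma 3),
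$$
m_j(\beta)/B=c_j\prod_i\langle h_i,\beta\rangle^{h_{ij}}
$$
for constants $c_j$ and nonzero, pairwise nonproportional integer vectors $h_i$.

No $h_i$ has entries of both signs. Otherwise there would be a positive $\beta$ at which that linear form alone vanishes, and some $m_j$ would have a zero or a pole there. Hence $|\langle h_i,\beta\rangle|\ge\beta_{\min}$, and every partial derivative of $\log m$ is bounded by $C/\beta_{\min}$.

Take $\beta$ from (9), with $a=1$, $A=K$ and $s=0$. By Lemma A.1(iv), the derivative of $\log m$ in the direction $\delta_j=m_jv_j$ is $v$. Thus $1=\|v\|_\infty\le C\|\delta\|_\infty\le CL^{-\rho}$ for all $L\ge1$, which forces $\rho=0$.

Coons & Sullivant (2021) proved that a quasi-independence model has a rational estimate if and only if the stated chord condition holds. That condition therefore implies $\rho=0$.

If the condition fails, the graph has an induced subgraph that is either a cycle of length $2l\ge6$ or two 4-cycles sharing an edge. The model on the cycle has positive exponent by Proposition 2.2(i). In the second case, label the cells $11,12,21,22,23,32,33$, and take $\eta_{ij}=r_i+r_j$ with $r=(2,-1,0)$. Then $T=\{\eta\ge0\}=\{11,12,21,33\}$, and $V_T$ is spanned by $1(i=3)-1(j=3)$. This vector takes both signs, so the exponent is again positive.

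The cells of an induced subgraph form a face of the marginal polytope, that is, the zero set $F$ of a nonnegative $w\in\mathcal M$. It remains to show that $\rho(\mathcal M|_F)>0$ implies $\rho(\mathcal M)>0$. Every proper face is reached by a chain of facets, so we may assume that $V_F$ is spanned by $w\neq0$.

The set of $\eta\in\mathcal M$ with $t_1(\eta|_F)>0>t_2(\eta|_F)$ is open and nonempty. Choose $\eta$ in it at which the linear functionals $\eta\mapsto\eta_j/w_j$, $j\notin F$, take different values unless they are identical. Subtract a multiple of $w$ so that $\max_{j\notin F}\eta_j/w_j=0$, and let $T=\{\eta\ge0\}$.

The space $V_{T\cap F}$ has dimension at least two, and the nonempty set $T\setminus F$ imposes only one further condition. So $T$ is not identifying. A nonnegative member of $V_T$ vanishes on $F$, so it is a multiple of $w$. It also vanishes on $T\setminus F$, so it is zero. Hence $t_1(\eta)\ge0>t_2(\eta)$, and $\rho>0$. ∎
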